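# Signed Calibration for Minimax-Optimal Selective Conformal Inference under Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective conformal prediction calibrates on interventions that are believed not to affect a target variable. If a fraction $\delta$ of the $n$ selected interventions do affect it, Asiaee, Aryan and Long (2026) bound the coverage loss by about $\delta/(1-\delta)$. The sharp bound for the usual conformal quantile at level $\alpha$ is about $\alpha\delta/(1-\delta)$. We show that most of this loss is avoidable when each intervention supplies $N$ independent samples, as in a perturbation screen. We give a calibration rule with signed weights that does not know $\delta$ and is exact when $\delta=0$. For fixed $\alpha$ and $\delta$ bounded below $1/2$, its coverage error is $O\big(\delta/\sqrt{N\min\{N,\log n\}}\big)$ for all contaminating distributions. We prove a matching lower bound under mild side conditions, show that monotone rules cannot do better than $\delta/\sqrt N$, and find the exact minimax constant when interventions are plentiful.

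## 1 Introduction

Split conformal prediction turns a fitted predictor into an interval with finite-sample coverage, provided that the calibration and test scores are exchangeable (Vovk et al., 2005). With interventional data, exchangeability is plausible only among the *safe* interventions, which leave the target unchanged. These have to be learned, and some will be mislabeled.

Asiaee, Aryan and Long (2026) study the effect of these mistakes. Suppose a fraction $\delta$ of the $n$ selected interventions are unsafe. Their main theorem states that coverage is at least $1-\alpha-g(\delta,n)$, where

$$g(\delta,n)=\frac{\delta n}{(1-\delta)n+1}.$$

Their proof also gives the smaller loss $\alpha g(\delta,n)$, and contaminants with very small scores attain it up to rounding. Further progress therefore requires a different calibration rule.

**Motivating application: replicated perturbation experiments.** In their setting each intervention is observed through many i.i.d. samples, such as the cells that carry one genetic perturbation. Their experiments have at least 200 samples per intervention. The conformal quantile gains no robustness from this, since the pooled scores still contain a fraction $\delta$ of contaminants. But a labeling mistake admits a whole intervention, whose scores are themselves an i.i.d. sample. We determine how much this structure is worth.

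**Contributions.**

1. **A smaller coverage cost.** Our rule has two-sided coverage error at most $C\delta\sqrt{\alpha/(NL)}$, where $L\asymp\min\{N\alpha,\log n\}$, with no additive remainder (Theorem 1). Relative to $\alpha\delta$, the gain is a factor of order $\sqrt{N\alpha L}$.

2. **Minimax optimality.** For fixed $\alpha$, no rule with minimal conditional accuracy has a better rate. Rules that are monotone in the scores have error at least of order $\delta\sqrt{\alpha/N}$. This includes weighted conformal quantiles with fixed weights and quantiles of quantiles (Theorem 2).

3. **An exact constant.** When $\log n\gg N\to\infty$, the minimax error is asymptotic to $N^{-1}\sqrt{\alpha(1-\alpha)}\,\arcsin\frac{\delta}{1-\delta}$ (Theorem 3).

**Organization.** Section 2 reviews earlier work and Section 3 states the model. Section 4 defines the rule, Section 5 gives its guarantees, and Section 6 addresses optimality. The proofs are in the Supplementary Material.

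## 2 Related Work

**Conformal prediction under contamination.** Barber et al. (2023, Appendix C) prove the miscoverage bound $\alpha/(1-\delta)$ under Huber contamination. Zhang et al. (2026) show that the corresponding level correction is asymptotically sharp. Clarkson et al. (2024) and Wang (2026) give bounds that involve the discrepancy between clean and contaminated score laws. These results treat scores individually, so their worst case does not improve with $N$.

**Calibration from several sources.** Humbert et al. (2023) introduce quantile-of-quantiles calibration. Our rule starts from that idea and adds signed weights. Kang et al. (2024) allow malicious sources. Their coverage bound contains a term of order at least $N^{-1/2}$ that remains when $\delta=0$.

**Learning from untrusted batches.** When bad batches are arbitrary, $\delta/\sqrt N$ is the limit for estimating a distribution (Qiao and Valiant, 2018; see also Chen et al., 2020, and Jain and Orlitsky, 2020). We go below this limit because an unsafe intervention still produces i.i.d. scores. Our lower bound for monotone rules reuses the construction of Qiao and Valiant.

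**Null estimation and polynomial methods.** The closest statistical precedent is Kotekal and Gao (2024). They estimate a Gaussian null mean when the outliers are also Gaussian with the same variance, and gain a factor $\sqrt{\log(e+n\delta^2)}$ over the Huber rate by Fourier methods. Wang et al. (2026) study confidence intervals in that model. Our Corollary 2 is a distribution-free counterpart of the Kotekal–Gao rate. The marginal coverage bound, the floor at $\delta/N$ and its constant require different arguments.

The scales $1/N$ and $1/\sqrt{N\log n}$ also arise in learning a binomial mixing distribution (Tian et al., 2017; Vinayak et al., 2019). Unbiased estimation of polynomials and lower bounds by moment matching are standard tools (Wu and Yang, 2016).

## 3 Interventional Prediction with Replicated Scores

Fix a target $i$, a predictor $\hat f_i$, and a test intervention $a^\star$ that does not affect $i$. Let $\widehat{\mathcal A}$ be a selected set of $n$ calibration interventions. Of these, $m$ are *good* (they do not affect $i$) and $b=n-m$ are *bad*. The contamination fraction is $\delta=b/n$.

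Each $a\in\widehat{\mathcal A}$ supplies $N$ absolute residuals $R_{a,1},\dots,R_{a,N}$. The test residual is $R^\star$. Throughout, $0<\alpha\le1/2$.

**Assumption 1 (Replicated scores).** Conditionally on $\hat f_i$ and $\widehat{\mathcal A}$, the $nN+1$ scores are independent, and those of intervention $a$ have a common distribution function $F_a$. The test score has a continuous distribution function $F$, and $F_a=F$ for every good $a$.

The laws $F_a$ of bad interventions are unrestricted. They may differ from one another and may be arbitrarily close to $F$.

Asiaee et al. also posit i.i.d. samples within each intervention, and their exchangeability assumption gives the common safe law. The additional requirement here is independence across interventions. It is enough that this hold conditionally on a shared latent variable, since our upper bounds can be averaged over that variable. The selection should be made on separate data, as their rank argument also requires. Continuity is addressed in Remark 2.

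A *rule* is a possibly randomized function $\hat q$ of the calibration scores. It gives the interval $C_{i,1-\alpha}=[\hat f_i\pm\hat q]$. Its coverage given the calibration data is $F(\hat q)$, and its marginal coverage is $\mathbb E F(\hat q)$.

## 4 Signed Calibration

We split each intervention into $L$ blocks, take one conformal quantile per block, and compute a weighted median of these quantiles. Let $L=2M-1$ be odd, put $\ell=\lfloor N/L\rfloor$, and assume $\ell\alpha\ge1$. This holds whenever $L\le N\alpha/2$.

### 4.1 Block quantiles

Let $G_k(u)=\mathbb P(\mathrm{Bin}(\ell,u)\ge k)$. Since $G_\ell(1-\alpha)\le1/2\le G_1(1-\alpha)$, there are $1\le k<\ell$ and $\omega\in[0,1]$ such that

$$G=\omega G_k+(1-\omega)G_{k+1}\quad\text{satisfies}\quad G(1-\alpha)=1/2 .$$

The *block quantile* of $\ell$ scores is their $k$-th smallest with probability $\omega$, and their $(k+1)$-th smallest otherwise. For intervention $a$ it has distribution function $G\circ F_a$.

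### 4.2 Chebyshev weights

Let $T_j$ be the Chebyshev polynomial of degree $j$. Define

$$s(y)=\frac{1-T_{2M}(y)/T_{2M}(\sqrt{-1}/M)}{1+M^2y^2},\qquad S(x)=\frac{\int_{-1}^{2x-1}s(y)\,dy}{\int_{-1}^{1}s(y)\,dy}.$$

The numerator of $s$ is real and even, and it vanishes at both roots of the denominator. Hence $S$ is a real polynomial of degree $L$. Write

$$S(x)=\sum_{j=0}^L\psi_j\binom Lj x^j(1-x)^{L-j},\qquad w_j=\psi_j-\psi_{j-1},\qquad B=\sum_{j=1}^L|w_j| .$$

We have $\psi_0=0$ and $\psi_L=1$, so the weights sum to one. They may be negative: for $L=5$ they are $(169,-335,2953,-335,169)/2621$.

**Algorithm 1 (Signed median of block quantiles).**

1. For each $a\in\widehat{\mathcal A}$, form $L$ disjoint blocks of $\ell$ scores. Draw their block quantiles independently and sort them as $Q_{a,1}\le\dots\le Q_{a,L}$.
2. Set $\widehat H(r)=n^{-1}\sum_a\sum_{j=1}^Lw_j\mathbf 1\{Q_{a,j}\le r\}$.
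3. Draw $\tau=\tau_0+\eta U$, where $\eta=B^2/\sqrt n$ and $U$ has density $(1-|u|)_+$.
4. Return $\hat q=\inf\{r:\widehat H(r)\ge\tau\}$.

The constant $\tau_0$ is chosen so that coverage equals $1-\alpha$ when all scores are i.i.d. uniform. This is possible because that coverage increases continuously from 0 to 1 with $\tau_0$. The choice depends only on $(n,N,L,\alpha)$.

The number of block quantiles of $a$ that are at most $r$ is binomial, so

$$\mathbb E\sum_jw_j\mathbf 1\{Q_{a,j}\le r\}=S\big(G(F_a(r))\big)\in[0,1].\tag{1}$$

Thus each intervention casts a vote whose expectation lies in $[0,1]$, whatever its law. For a good intervention, the expected vote rises very steeply near the oracle quantile. The bad votes can therefore move the crossing point only slightly.

## 5 $\delta$-Robustness: Coverage of the Signed Rule

### 5.1 Main robustness theorem

Write $\rho_L=\sqrt{\alpha/(NL)}$.

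**Theorem 1 ($\delta$-robust coverage with replicates).** *Fix $\delta_0<1/2$. There are constants $C$ and $n_0$, depending only on $\delta_0$, with the following property. Let Assumption 1 hold with $\delta\le\delta_0$, $n\ge n_0$ and $N\le e^{\sqrt n}$. Let $L\le N\alpha/2$ be odd with $B^2\le64n^{1/4}$. Then, for all laws of the bad interventions, Algorithm 1 satisfies*

$$\Big|\mathbb P\big(Y_i^{(a^\star)}\in C_{i,1-\alpha}\big)-(1-\alpha)\Big|\le C\delta\rho_L,\tag{2}$$

$$\big\|F(\hat q)-(1-\alpha)\big\|_{L^2}\le C\Big(\delta+\frac{B^2}{\sqrt n}\Big)\rho_L.\tag{3}$$

*Moreover $B\le8^L$, so the condition on $B$ holds whenever $L\le1+(\log n)/17$. If $N\alpha\ge2$, the right side of (2) can therefore be made of order*

$$\delta\sqrt{\frac{\alpha}{N\min\{N\alpha,\log n\}}}.$$

**Remark 1 (Comparison with earlier bounds).** At a fixed $\delta>0$, the losses $g(\delta,n)$ and $\alpha g(\delta,n)$ persist however much data is collected. The bound (2) tends to zero with $N$, and it also limits overcoverage. It is linear in $\delta$ even for a single contaminant, where the sampling term in (3) is much larger than $\delta$. For this reason (2) does not follow from an estimation bound.

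**Remark 2 (Ties).** If $F$ has atoms, break ties at random. This is equivalent to applying to every score the randomized probability integral transform of the average of $F$ and the $F_a$. The transformed scores have continuous laws, and strict inequalities are preserved almost surely. Our lower bounds on the coverage of Algorithm 1 therefore hold without continuity.

**Corollary 1 (Corrected signed calibration).** *In the setting of Theorem 1, let $\delta\le\hat\delta\le\delta_0$, $L\le N\alpha/4$ and $C\hat\delta\rho_L\le\alpha/2$. Run Algorithm 1 at level $\alpha'=\alpha-C\hat\delta\rho_L$. Its coverage lies in $[1-\alpha,\ 1-\alpha+2C\hat\delta\rho_L]$.*

For large $N\alpha$ one may simply take $\hat\delta=\delta_0$. This gives valid coverage with vanishing excess, without estimating $\delta$.

### 5.2 An explicit bound for small screens

The constants in Theorem 1 are not optimized. The plain median, which uses one block and no randomized level, has an explicit bound.

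**Proposition 1 (Median of block quantiles).** *Let Assumption 1 hold, with $n$ odd, $\delta<1/2$ and $N\alpha\ge1$. Take $L=1$ and let $\hat q$ be the median of the $n$ block quantiles. Then*

$$|\mathbb EF(\hat q)-(1-\alpha)|\le\frac1{2G'(1-\alpha)}\log\frac{n-b+1/2}{n-2b},\qquad \frac1{2G'(1-\alpha)}\le\sqrt{\frac{12\alpha}N}.$$

*This remains true if the bad scores depend arbitrarily on each other and on the good calibration scores.*

**Example 1.** Take $n=121$, $N=200$ and $\alpha=0.1$, the sizes in the synthetic study of Asiaee et al., and let $b=12$. Their bound on the loss is $0.109$, and its multiplicative refinement is $0.0109$. Here $G'(0.9)\approx18.7$, so Proposition 1 bounds the error in both directions by $0.0033$.

## 6 Limits on Robustness

For a rule $\hat q$, define

$$\mathrm{Bias}=\sup|\mathbb EF(\hat q)-(1-\alpha)|,\qquad \mathrm{RMSE}=\sup\|F(\hat q)-(1-\alpha)\|_{L^2}.$$

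The suprema are over all configurations that satisfy Assumption 1 with at most $\delta n$ bad interventions. In this section the rule may know $\delta$.

A lower bound on Bias needs a restriction on the rule. Returning the whole line with probability $1-\alpha$, and the empty set otherwise, has zero bias. We exclude such rules by a weak bound on RMSE.

Call a rule *monotone* if it is nondecreasing in every score for each value of its random seed. For $K\ge1$, put

$$\rho^-(K)=\begin{cases}\sqrt{\alpha/(NK)},&K\le N\alpha,\\ \sqrt\alpha/N,&K>N\alpha.\end{cases}$$

**Theorem 2 (Lower bounds).** *Let $N\alpha\ge1$ and $0<\delta<1/2$. The following hold with an absolute constant $c>0$.*

*(a) Every rule has $\mathrm{RMSE}\ge c\sqrt{\alpha/(nN)}+c\,\delta\rho^-(\log(e+n\delta^2))$.*

*(b) If $\delta n\ge100\log(nN)$, every rule with $\mathrm{RMSE}\le\min\{\alpha/2,\ n\sqrt{\alpha/N}\}$ has $\mathrm{Bias}\ge c\,\delta\rho^-(\log n)$.*

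*(c) If $\delta n\ge100\log(nN)$, every monotone rule with $\mathrm{RMSE}\le\alpha/2$ has $\mathrm{Bias}\ge c\,\delta\sqrt{\alpha/N}$.*

By (3), Algorithm 1 meets the accuracy condition in (b) once $n$ and $N\alpha$ exceed constants. Part (b) then matches Theorem 1 for each fixed $\alpha$, and uniformly in $\alpha$ when $\log n\le N\alpha$. Part (c) shows that a monotone rule cannot reach this rate. Part (a) gives the minimax rate for conditional coverage over all rules.

**Corollary 2 (Minimax conditional coverage).** *Fix $\alpha$ and $\delta_0<1/2$. For $n\ge n_0$, $2/\alpha\le N\le e^{\sqrt n}$ and $0<\delta\le\delta_0$,*

$$\inf_{\hat q}\mathrm{RMSE}\asymp\frac1{\sqrt{nN}}+\frac{\delta}{\sqrt{N\min\{N,\log(e+n\delta^2)\}}}.$$

**Theorem 3 (Exact constant).** *Fix $\alpha$ and $0<\delta<1/2$. Let $N\to\infty$ with $(\log n)/N\to\infty$, and put*

$$e_N=\frac{\sqrt{\alpha(1-\alpha)}}{N}\,\arcsin\frac{\delta}{1-\delta}.$$

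*Some rule has $\mathrm{Bias}\le\mathrm{RMSE}\le(1+o(1))e_N$. Every rule with $\mathrm{RMSE}\to0$ has $\mathrm{Bias}\ge(1-o(1))e_N$.*

## 7 Conclusion

With independent replicates, the coverage cost of selecting the wrong interventions falls from order $\delta$ to order $\delta/\sqrt{N\min\{N,\log n\}}$. The gain comes from replication, and we claim none for a single score per intervention. The logarithmic factor is a statement about rates. For screens of present size, Proposition 1 is the bound to use. We have not determined the optimal dependence on $\alpha$ throughout the range $\log n>N\alpha$, or the minimax bias when there are fewer than $100\log(nN)$ contaminants.

# Supplementary Material

Write $\underline x=\min\{x,1-x\}$. We use three classical facts. For the first see Bobkov (1999) and Bobkov and Ledoux (2019, Appendix B). For the others see Borwein and Erdélyi (1995).

- **(F1)** If a distribution function $G$ has a log-concave density and variance $\sigma^2$, then $G$ and $1-G$ are log-concave. Inside the support, $\underline G/(\sqrt3\sigma)\le G'\le1/\sigma$.
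- **(F2)** If a polynomial $f$ of degree at most $d$ has $|f|\le1$ on $[0,1]$, then $|f(x)|\le(2|x|+2|1-x|)^d$ for all complex $x$ (Bernstein's ellipse inequality).
- **(F3)** A real trigonometric polynomial $t$ of degree at most $d$ with $|t|\le1$ satisfies $|t'|\le d\sqrt{1-t^2}$ (Bernstein–Szegő).

## A Proof of Theorem 1

**Lemma 1 (Block law).** *The density $G'$ is log-concave, and its standard deviation satisfies $1/(4\ell)\le\sigma\le2\sqrt{\alpha/\ell}$.*

*Proof.* The density is $u^{k-1}(1-u)^{\ell-k-1}$ times a nonnegative affine function, so it is log-concave. We have $G'\le\ell$, so (F1) at the median gives $\sigma\ge1/(\sqrt{12}\,\ell)$.

Next, $G_{k+1}(1-\alpha)\le1/2$ means that $\mathbb P(\mathrm{Bin}(\ell,\alpha)\ge\ell-k)\ge1/2$. Markov's inequality gives $\ell-k\le2\ell\alpha$. Each of the two Beta components of $G$ therefore has variance at most $(\ell+1-k)/\ell^2\le3\alpha/\ell$. Their means differ by $1/(\ell+1)$, so $\sigma^2\le3\alpha/\ell+1/(4\ell^2)\le4\alpha/\ell$. ∎

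**Lemma 2 (The polynomial $S$).** *For $x\in[0,1]$,*

$$\frac{M}{4\pi}\,\underline{S(x)}^{\,2}\le S'(x)\le\frac{8M}\pi,\qquad \underline{S(x)}\le2\underline x .$$

*Also $1\le B\le8^L$.*

*Proof.* We have

$$|T_{2M}(\sqrt{-1}/M)|=\cosh(2M\operatorname{arsinh}(1/M))\ge\cosh(2\operatorname{arsinh}1)=3.$$

Thus $2/3\le(1+M^2y^2)s(y)\le4/3$ on $[-1,1]$, and $\pi/(3M)\le\int_{-1}^1s\le4\pi/(3M)$. With $y=2x-1$, it follows that

$$\frac{M}{\pi(1+M^2y^2)}\le S'(x)\le\frac{8M}\pi,\qquad 
\underline{S(x)}\le\frac4\pi\operatorname{arccot}(M|y|)\le\frac2{\sqrt{1+M^2y^2}}.\tag{4}$$

These inequalities give the bounds on $S'$.

The function $(1+M^2y^2)^{-1}$ decreases in $|y|$. So $[|y|,1]$ carries at most a fraction $(1-|y|)/2=\underline x$ of its integral over $[-1,1]$. Passing to $s$ costs a factor of at most 2, which gives $\underline{S(x)}\le2\underline x$.

Finally, $\psi_j\binom Lj$ is the coefficient of $z^j$ in the polynomial $(1+z)^LS(z/(1+z))$. By (F2) this polynomial is bounded by $4^L$ on $|z|=1$. Hence $|\psi_j|\le4^L$ and $B\le2L4^L\le8^L$. The weights sum to one, so $B\ge1$. ∎

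**Setup.** Constants below depend only on $\delta_0$. Put $\kappa=(1/2-\delta_0)/3$, $h=(S\circ G)^{-1}$ and $\rho_*=\sigma/M$. Lemmas 1 and 2, (F1) and the chain rule give

$$\frac1{4N}\le\rho_*\le6\rho_L,\qquad c\rho_*\le h'\le C\rho_*\ \text{ on }[\kappa,1-\kappa],\qquad h(1/2)=1-\alpha.\tag{5}$$

Let $v(r)=S(G(F(r)))$ and $W=v(\hat q)$, so that $F(\hat q)=h(W)$.

Split $\widehat H=\widehat H_{\rm g}+\widehat H_{\rm b}$ into its sums over good and bad interventions. By (1), $\mathbb E\widehat H_{\rm g}=(1-\delta)v$, and $\mathbb E\widehat H_{\rm b}$ is nondecreasing with values in $[0,\delta]$. Define

$$D=\|\widehat H_{\rm g}-\mathbb E\widehat H_{\rm g}\|_\infty+\|\widehat H_{\rm b}-\mathbb E\widehat H_{\rm b}\|_\infty .$$

**Step 1 (Uniform fluctuations).** For at most $n$ independent real variables $X_a$, symmetrization and Doob's inequality give

$$\mathbb E\sup_r\Big|\sum_a\big(\mathbf 1\{X_a\le r\}-\mathbb P(X_a\le r)\big)\Big|\le4\sqrt n.$$

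Apply this to $(Q_{a,j})_a$ for each $j$. Changing one intervention changes $D$ by at most $B/n$. With the bounded differences inequality, we obtain

$$\mathbb ED\le\frac{8B}{\sqrt n}\le8\eta,\qquad \mathbb P(D>\mathbb ED+t)\le e^{-2nt^2/B^2},\qquad\|D\|_{L^2}\le9\eta.\tag{6}$$

Since $|\widehat H-v|\le\delta+D$ and $v$ is continuous,

$$|W-\tau|\le\delta+D\qquad\text{whenever }0<\tau<1.\tag{7}$$

**Step 2 (Comparison with clean calibration).** Let $W_0$ have the law that $W$ would have if $F_a=F$ for all $a$. We claim that

$$\int_0^1|\mathbb P(W\le t)-\mathbb P(W_0\le t)|\,dt\le138\,\delta.\tag{8}$$

Let $\Lambda$ be the distribution function of $\tau$. Its derivative is at most $1/\eta$, is $\eta^{-2}$-Lipschitz, and is supported on an interval of length $2\eta$. For $0<t<1$, put

$$r_t=\max\{r:v(r)\le t\},\qquad A_t=\max_{r\le r_t}\widehat H(r),\qquad A^{\rm g}_t=\max_{r\le r_t}\widehat H_{\rm g}(r).$$

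Then $v(r_t)=t$ and $\mathbb P(W\le t)=\mathbb E\Lambda(A_t)$. We remove the bad interventions in three stages.

*(i) Take the bad sum out of the maximum.* If $v(r)<t-4D$, the means of both $\widehat H$ and $\widehat H_{\rm g}$ increase by more than $2D$ from $r$ to $r_t$. Both maxima may therefore be restricted to $I_t=\{r\le r_t:v(r)\ge t-4D\}$. Hence $|A_t-A_t^{\rm g}-\widehat H_{\rm b}(r_t)|$ is at most the sum of the absolute jumps of $\widehat H_{\rm b}$ in $I_t$.

A jump at $r$ belongs to $I_t$ only if $v(r)\le t\le v(r)+4D$. All absolute jumps sum to at most $\delta B$. Thus

$$\mathbb E\int_0^1\big|\Lambda(A_t)-\Lambda(A_t^{\rm g}+\widehat H_{\rm b}(r_t))\big|\,dt\le\frac{4\delta B\,\mathbb ED}\eta\le32\delta .$$

*(ii) Replace it by its mean.* The variable $\widehat H_{\rm b}(r_t)$ is independent of $A^{\rm g}_t$. It has mean $\mu_t\in[0,\delta]$ and variance at most $\delta B^2/n$. As in Lindeberg's method, the linear term of the Taylor expansion has expectation zero, so

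$$\big|\mathbb E\Lambda(A_t^{\rm g}+\widehat H_{\rm b}(r_t))-\mathbb E\Lambda(A_t^{\rm g}+\mu_t)\big|\le\frac{\delta B^2}{2n\eta^2}\le\delta .$$

*(iii) Remove the mean.* We have $|A^{\rm g}_t-(1-\delta)t|\le D$. For fixed $x$, the set of $t$ with $\Lambda'(A^{\rm g}_t+x)\ne0$ thus has length at most $4(\eta+D)$. Therefore

$$\mathbb E\int_0^1\big|\Lambda(A_t^{\rm g}+\mu_t)-\Lambda(A_t^{\rm g})\big|\,dt\le\mathbb E\int_0^\delta\!\!\int_0^1\Lambda'(A^{\rm g}_t+x)\,dt\,dx\le4\delta\Big(1+\frac{\mathbb ED}\eta\Big)\le36\delta .$$

So $t\mapsto\mathbb P(W\le t)$ is within $69\delta$ in $L^1$ of $t\mapsto\mathbb E\Lambda(A^{\rm g}_t)$. The latter function does not depend on the bad laws. The same bound holds when these laws all equal $F$, and the triangle inequality gives (8).

**Step 3 (Truncation).** Let $\bar h$ be $h$ with its argument clipped to $[\kappa,1-\kappa]$. By (5) it is $C\rho_*$-Lipschitz. Suppose that $|\tau_0-1/2|+\eta\le\kappa$. Then (7) gives $h(W)=\bar h(W)$ on the event $\{D\le\kappa\}$.

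Since $B^2\le64n^{1/4}$ and $N\le e^{\sqrt n}$, (6) gives $\mathbb P(D>\kappa)\le e^{-cn^{3/4}}\le(nN)^{-2}$ for $n\ge n_0$. Hence

$$\|h(W)-\bar h(W)\|_{L^2}\le\frac1{nN}\le\frac{4\rho_*}n.\tag{9}$$

The same holds for $W_0$.

**Step 4 (Location of $\tau_0$).** Run the rule on clean data with the trial value $\tau_0=1/2+\gamma\eta$, where $\gamma>1$ and $(\gamma+1)\eta\le\kappa$. By (7), $W_0\ge1/2+(\gamma-1)\eta-D$. By (5), (6) and (9),

$$\mathbb Eh(W_0)-(1-\alpha)\ge\rho_*\big(c(\gamma-1)\eta-C\eta-4/n\big).$$

Since $\eta\ge n^{-1/2}$, this is positive for a large constant $\gamma$. Since $\eta\le64n^{-1/4}$, we can choose $n_0$ so that $(\gamma+1)\eta\le\kappa$. In the same way, the trial value $1/2-\gamma\eta$ gives coverage below $1-\alpha$. By monotonicity the calibrated value satisfies $|\tau_0-1/2|\le\gamma\eta$, so Step 3 applies to it.

**Step 5 (Combining).** By (6) and (7), $\|W-1/2\|_{L^2}\le\delta+C\eta$. Together with (5) and (9), this proves (3).

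The rule depends only on ranks and $F$ is continuous. Hence $\mathbb Eh(W_0)=1-\alpha$ by the choice of $\tau_0$, which is (2) when $\delta=0$. Otherwise $\delta\ge1/n$, and (8) and (9) give

$$|\mathbb Eh(W)-\mathbb Eh(W_0)|\le138\,C\rho_*\delta+8\rho_*/n\le C'\delta\rho_L .\qquad∎$$

## B Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We have $\alpha/2\le\alpha'\le\alpha$, so $L\le N\alpha'/2$. Theorem 1 at level $\alpha'$ puts the coverage within $C\hat\delta\rho_L$ of $1-\alpha'$. ∎

*Proof of Proposition 1.* Write $n=2j-1$. For good $a$, the variables $G(F(Q_{a,1}))$ are i.i.d. uniform. Let $U_{(1)}\le\dots\le U_{(m)}$ be their order statistics. Whatever the bad scores are,

$$U_{(j-b)}\le G(F(\hat q))\le U_{(j)}.$$

Log-concavity of $G$ gives $\log(2G(u))\le2G'(1-\alpha)(u-1+\alpha)$. Also,

$$\mathbb E\log(2U_{(j-b)})=\log2-\sum_{t=j-b}^m\frac1t\ge\log2-\log\frac{m+1/2}{j-b-1/2}=-\log\frac{n-b+1/2}{n-2b}.$$

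These two facts prove the lower bound on coverage. For the upper bound, use the log-concavity of $1-G$, and note that $1-U_{(j)}$ has the law of $U_{(j-b)}$. Finally, (F1) and Lemma 1 give $1/(2G'(1-\alpha))\le\sqrt3\sigma\le\sqrt{12\alpha/N}$. ∎

## C Proofs of Theorem 2 and Corollary 2

Let $P_p=(1-p)\,\mathrm{Unif}[0,1]+p\,\mathrm{Unif}[1,2]$, with distribution function $F^p$. Write $d_H$ for the $L^2$ distance between square roots of densities. We use $\mathrm{TV}\le d_H$, $d_H^2\le2\,\mathrm{TV}$, $d_H^2\le\chi^2$, and the subadditivity of $d_H^2$ over products.

**Lemma 3 (Two hypotheses).** *Let $\Pi_0$ and $\Pi_1$ be laws of the calibration data that are mixtures of configurations with at most $\delta n$ bad interventions. Let their safe laws be $P_\alpha$ and $P_{\alpha+\Delta}$ respectively, with $\Delta>0$. Put $X=F^\alpha(\hat q)-(1-\alpha)$ and $d_H=d_H(\Pi_0,\Pi_1)$. Then*

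$$\Delta\Big(1-\frac{\mathrm{RMSE}+\Delta}\alpha\Big)-2\,\mathrm{Bias}\ \le\ \mathbb E_1X-\mathbb E_0X\ \le\ d_H\,(2\,\mathrm{RMSE}+\Delta).\tag{10}$$

*In particular, if $\mathrm{RMSE}\le\alpha/2$, $\Delta\le\alpha/4$ and $d_H\le1/8$, then*

$$\mathrm{Bias}+d_H\,\mathrm{RMSE}\ge\Delta/16.\tag{11}$$

*Proof.* We have $F^\alpha(r)-F^{\alpha+\Delta}(r)=\Delta\min\{r,2-r\}_+$. At $r=\hat q$ this lies between $\Delta(1-|X|/\alpha)$ and $\Delta$. The $L^2$ norm of $X$ is thus at most $\mathrm{RMSE}$ under $\Pi_0$ and at most $\mathrm{RMSE}+\Delta$ under $\Pi_1$.

We also have $\mathbb E_0X\le\mathrm{Bias}$ and $\mathbb E_1X\ge\Delta(1-\mathbb E_1|X|/\alpha)-\mathrm{Bias}$, which gives the left inequality. The right inequality is Cauchy–Schwarz applied to $\int X(\sqrt{d\Pi_1}+\sqrt{d\Pi_0})(\sqrt{d\Pi_1}-\sqrt{d\Pi_0})$. ∎

**Lemma 4 (Moment matching).** *Let $I$ be a compact interval, and let $\theta(p)$ be the arccosine of the affine image of $p\in I$ in $[-1,1]$. Let $0<\varepsilon<1/2$, and suppose that $p_0,p_1\in I$ satisfy*

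$$d\,|\theta(p_0)-\theta(p_1)|\le2\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

*Then there are probability measures $\nu_0,\nu_1$ on $I$ such that $(1-\varepsilon)f(p_z)+\varepsilon\int f\,d\nu_z$ is the same for $z=0,1$, for every polynomial $f$ of degree at most $d$.*

*Proof.* If $|f|\le1$ on $I$, then by (F3) $\arcsin f$ is $d$-Lipschitz in $\theta$. Hence $|f(p_0)-f(p_1)|\le2\varepsilon/(1-\varepsilon)$. The functional $f\mapsto\frac{1-\varepsilon}\varepsilon(f(p_0)-f(p_1))$ thus has norm at most 2.

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of total variation at most 2. This measure has total mass zero, so its positive and negative parts have equal mass, which is at most 1. Add the same measure to both parts to make them probability measures, and call the results $\nu_1$ and $\nu_0$. ∎

*Proof of Theorem 2.*

**Step 1 (Priors).** Put $\varepsilon=\delta/2$, $p_0=\alpha$ and $p_1=\alpha+\Delta$. Under hypothesis $z$, let each intervention be bad independently with probability $\varepsilon$. Good interventions have law $P_{p_z}$. Each bad intervention has law $P_p$, with its own draw $p\sim\nu_z$. Let $\mathsf M_z$ be the resulting law of the $N$ scores of one intervention.

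Define $\Pi_z$ by conditioning on there being at most $\delta n$ bad interventions. By Chernoff's bound this event fails with probability at most $e^{-\delta n/6}$. Hence

$$d_H(\Pi_0,\Pi_1)\le\sqrt{n\,\chi^2(\mathsf M_1\|\mathsf M_0)}+3e^{-\delta n/12}.$$

**Step 2 (Choice of $\Delta$).** We show that, for each $K\ge1$, the priors can be chosen so that

$$\frac{\delta\rho^-(K)}{88}\le\Delta\le\frac\alpha4,\qquad d_H(\Pi_0,\Pi_1)\le\delta\sqrt n\,2^{-10K}\,\mathbf 1\{K\le N\alpha\}+3e^{-\delta n/12}.\tag{12}$$

If $K>N\alpha$, take $I=[0,1]$, $d=N$ and $\Delta=\varepsilon\sqrt\alpha/N\le\alpha/4$. On $[p_0,p_1]$ we have $|\theta'(p)|=(p(1-p))^{-1/2}\le2/\sqrt\alpha$, so Lemma 4 applies. The density of $P_p^{\otimes N}$ is a polynomial in $p$ of degree $N$, so $\mathsf M_0=\mathsf M_1$.

If $K\le N\alpha$, take

$$\zeta=\tfrac14\sqrt{\alpha K/N}\le\alpha/4,\qquad I=[\alpha-\zeta,\alpha+\zeta],\qquad d=\lceil10K\rceil,\qquad\Delta=\varepsilon\zeta/d.$$

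The angles differ by $\arcsin(\varepsilon/d)\le2\varepsilon/d$, so Lemma 4 applies. Let $m_j$ be the difference between the $j$-th moments of $p-\alpha$ under the two mixing laws. Then $m_j=0$ for $j\le d$, and $|m_j|\le3\varepsilon\zeta^j$ for all $j\ge1$.

In $L^2(P_\alpha^{\otimes N})$, the likelihood ratios of $P_p^{\otimes N}$ and $P_{p'}^{\otimes N}$ have inner product $\big(1+\frac{(p-\alpha)(p'-\alpha)}{\alpha(1-\alpha)}\big)^N$. Expand this power, and use $\mathsf M_0\ge(1-\varepsilon)P_\alpha^{\otimes N}$ and $\binom Nj\le(eN/j)^j$. This gives

$$\chi^2(\mathsf M_1\|\mathsf M_0)\le\frac1{1-\varepsilon}\sum_{j>d}\binom Nj\frac{m_j^2}{(\alpha(1-\alpha))^j}\le12\varepsilon^2\sum_{j>d}\Big(\frac{eK}{8j}\Big)^j\le\delta^24^{-d},$$

and (12) follows.

**Step 3 (Part (a)).** Both rate terms are at most $\alpha$, so we may assume $\mathrm{RMSE}\le\alpha/2$. Since $\mathrm{Bias}\le\mathrm{RMSE}$, (11) gives $\mathrm{RMSE}\ge\Delta/18$ whenever it applies.

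First use two clean configurations with $\Delta=\frac1{12}\sqrt{\alpha/(nN)}$. They satisfy $d_H^2\le nN\Delta^2/(\alpha(1-\alpha))<1/64$, which gives the first term. If $\delta n<50$, the second term is at most 50 times the first. If $\delta n\ge50$, use (12) with $K=\log(e+n\delta^2)$. Then $d_H\le e^{K/2}2^{-10K}+3e^{-50/12}<1/8$, which gives the second term.

**Step 4 (Part (b)).** The hypothesis forces $n>100$. Use (12) with $K=\log n$.

- If $K\le N\alpha$, then $d_H\le4n^{-6}$ and $\Delta\ge n^{-1}\sqrt{\alpha/N}$.
- If $K>N\alpha$, then $d_H\le3(nN)^{-8}$ and $\Delta\ge\sqrt\alpha/(nN)$.

In both cases $d_H\le1/8$, and the accuracy condition gives $d_H\,\mathrm{RMSE}\le\Delta/32$. By (11), $\mathrm{Bias}\ge\Delta/32$.

**Step 5 (Part (c)).** Take $\Delta=\varepsilon\sqrt{\alpha/(2N)}\le\alpha/4$. Then $\mathrm{TV}(P_{p_0}^{\otimes N},P_{p_1}^{\otimes N})\le\varepsilon$. As in Qiao and Valiant (2018), there are laws $\mathsf Q_0,\mathsf Q_1$ on $[0,2]^N$ with

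$$(1-\varepsilon)P_{p_0}^{\otimes N}+\varepsilon\mathsf Q_0=(1-\varepsilon)P_{p_1}^{\otimes N}+\varepsilon\mathsf Q_1 .$$

To obtain them, add a common measure to the positive and negative parts of $\frac{1-\varepsilon}{\varepsilon}(P_{p_1}^{\otimes N}-P_{p_0}^{\otimes N})$. If bad interventions draw their scores from $\mathsf Q_z$, then $X$ has the same mean under both hypotheses.

Now set every bad score to 2 under hypothesis 0, and to 0 under hypothesis 1. These are i.i.d. contaminants, and monotonicity gives $\mathbb E_1X\le\mathbb E_0X$. Conditioning on at most $\delta n$ bad interventions changes each mean by at most $e^{-\delta n/6}\le(nN)^{-16}$. The left inequality of (10) now gives

$$\mathrm{Bias}\ge\Delta/8-(nN)^{-16}\ge\Delta/16,$$

since $\Delta\ge1/(3nN)$. ∎

*Proof of Corollary 2.* The lower bound is Theorem 2(a). For the upper bound, put $K=\log(e+n\delta^2)\le\log n$. Let $L$ be the largest odd integer not exceeding $\min\{N\alpha/2,\,1+K/17\}$. Then $L\asymp\min\{N,K\}$ and $B^2/\sqrt n\le64e^{K/2}/\sqrt n\le C(\delta+n^{-1/2})$. Apply (3). ∎

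## D Proof of Theorem 3

**Step 1 (Lower bound).** Fix $0<\varepsilon<\delta$. Apply Lemma 4 with $I=[0,1]$, $d=N$, $p_0=\alpha$, $p_1=\alpha+\Delta$, and equality in its hypothesis. Then

$$\Delta=(2+o(1))\frac{\sqrt{\alpha(1-\alpha)}}N\arcsin\frac\varepsilon{1-\varepsilon}.$$

Use the priors of Appendix C with this $\varepsilon$. They have $\mathsf M_0=\mathsf M_1$, and the conditioning event fails with probability exponentially small in $n$. Thus $d_H=o(1/N)$. If $\mathrm{RMSE}\to0$, then (10) gives $\mathrm{Bias}\ge(1-o(1))\Delta/2$. Let $\varepsilon\uparrow\delta$.

**Step 2 (A rule).** For $1\le j\le N$, let $\hat m_j(r)$ be the fraction of interventions whose first $j$ scores are all at most $r$. Its mean is $n^{-1}\sum_aF_a(r)^j$. Let $\Phi(r)$ be the set of $u\in[0,1]$ for which some probability measure $\nu$ on $[0,1]$ satisfies

$$\Big|(1-\delta)u^j+\delta\int x^j\,d\nu(x)-\hat m_j(r)\Big|\le n^{-1/3}\qquad(1\le j\le N).$$

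Let $\widehat F(r)$ be the midpoint of $\inf\Phi(r)$ and $\sup\Phi(r)$, or 0 if $\Phi(r)$ is empty. Return $\hat q=\inf\{r:\widehat F(r)\ge1-\alpha\}$.

By the argument for (6), all $\hat m_j$ are uniformly within $n^{-1/3}$ of their means, except with probability at most $Ne^{-n^{1/3}/2}=o(N^{-2})$. We work on this event, on which $F(r)\in\Phi(r)$ for every $r$.

By (F2) on the unit circle, a polynomial $f$ of degree at most $N$ with $|f|\le1$ on $[0,1]$ has coefficients bounded by $6^N$. Put $\lambda=\delta/(1-\delta)<1$. Since $N6^Nn^{-1/3}\to0$,

$$|f(u)-f(u')|\le2\lambda+o(1)\qquad\text{for all }u,u'\in\Phi(r),\tag{13}$$

uniformly in $r$ and $f$.

**Step 3 (A coarse diameter bound).** Take distinct $u,u'\in\Phi(r)$, with midpoint $\bar u$. Apply (13) to $f(x)=2S((1+x-\bar u)/2)-1$, with $M=\lfloor(N+1)/2\rfloor$. By (4),

$$|f(u)-f(u')|\ge2-\frac{16}{M|u-u'|}.$$

Hence $\operatorname{diam}\Phi(r)\le A/N$ for large $N$, where $A$ depends only on $\delta$. If $|F(r)-(1-\alpha)|>A/N$, then $\widehat F(r)$ and $F(r)$ lie strictly on the same side of $1-\alpha$.

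**Step 4 (The sharp diameter bound).** Let $|F(r)-(1-\alpha)|\le A/N$, and fix $\beta\in(\arcsin\lambda,\pi/2)$. Suppose that $u,u'\in\Phi(r)$ satisfy

$$\xi:=\frac{N|u-u'|}{2\sqrt{\alpha(1-\alpha)}}\ge\beta .$$

Step 3 bounds $\xi$ above, so $j=\lfloor N\beta/\xi\rfloor$ lies between $cN$ and $N$. Consecutive zeros of $T_j$ are at most $\pi/j$ apart, and $\bar u=1-\alpha+O(1/N)$. There is therefore $0\le t=O(1/N)$ such that

$$f(x)=T_j\Big(\frac{2x-1+t}{1+t}\Big)$$

vanishes at $\bar u$. This polynomial is bounded by 1 on $[0,1]$.

The arccosine of its argument at $u$ and $u'$ differs from the value at $\bar u$ by $\pm(1+o(1))\xi/N$. Thus $|f(u)-f(u')|=2\sin\beta+o(1)$, which contradicts (13) for large $N$. All error terms are uniform in $r$, $u$ and $u'$. It follows that $|\widehat F(r)-F(r)|\le\beta\sqrt{\alpha(1-\alpha)}/N$ for these $r$.

**Step 5 (Combining).** By Steps 3 and 4, $\widehat F(r)$ and $F(r)$ lie on the same side of $1-\alpha$ whenever $|F(r)-(1-\alpha)|>\beta\sqrt{\alpha(1-\alpha)}/N$. Continuity of $F$ gives

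$$|F(\hat q)-(1-\alpha)|\le\frac{\beta\sqrt{\alpha(1-\alpha)}}N.$$

The exceptional event adds $o(1/N)$ to the RMSE. Let $\beta\downarrow\arcsin\lambda$. ∎
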